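\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\head}[1]{\vskip4pt\noindent{\bf #1}}

\begin{document}

\title{A Short Proof that Neural Proximal/Trust Region\\ Policy Optimization Converges Globally}
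\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Cai, Yang, and Wang (2019) showed that a variant of proximal policy optimization (PPO), whose actor and critic are wide two-layer ReLU networks, approaches the optimal policy at the rate $\cO(1/\sqrt K)$ in $K$ iterations. We give a short, self-contained proof of their theorem, including the guarantees for training both networks. One inequality linearizes the network at all inputs and all feasible weights at once. One telescoping sum then bounds the errors of both actor and critic, and a second bounds the optimality gap. The proof keeps every rate of the original theorem, while removing one of its three assumptions and one of its error terms.
\end{abstract}

\section{Introduction}
Proximal policy optimization (PPO) \citep{ppo} and trust region policy optimization (TRPO) \citep{trpo} are standard methods of deep reinforcement learning. They are hard to analyze because the reward is not concave in the policy and the networks are not linear in their weights. \citet{liu} overcame both difficulties for a variant called neural PPO, which trains its critic by temporal-difference learning (TD) and its actor by stochastic gradient descent (SGD). Their proof is long. Following \citet{cai}, it constructs linearized population dynamics and their projected fixed point, compares true and linearized semigradients through mixed moments of the initialization, and bounds the variance separately. It then runs mirror descent against an auxiliary sequence of ideal policies.

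A proof of their theorem has to settle three questions. (i) How far is the network from linear, given that the training distributions depend on its own initialization? (ii) Why do TD and SGD reach their targets? (iii) How do the remaining errors affect the reward? Most of the original length comes from treating (i) and (ii) together, on average over both the data and the initialization.

\head{Contribution.} We separate the three questions, after which each has a short answer.

For (i), we bound the number of neurons that change sign by a sum of Lipschitz ramps. This gives one number $\Delta$, depending only on the initialization, that bounds the linearization error at every input and every feasible weight (Lemma \ref{lem:lin}). From then on the initialization can be held fixed.

For (ii), we follow the distance from the actual iterate to an explicit comparator (Lemma \ref{lem:meta}). The mean residual is proportional to the current error, so $\Delta$ enters the squared error only as $\Delta^2$. This is why the crude answer to (i) suffices. Our uniform bound loses a square root against the averaged bound of \citet{liu}, but their descent step loses a square root and ours does not. The two routes end at the same exponent.

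For (iii), we leave the error of the actor inside the log-partition function, where monotonicity bounds it (Lemma \ref{lem:step}).

The proof thus has no linearized dynamics, projected fixed point, semigradient comparison, variance lemma, or ideal policy sequence. It also gives more than the original. The regularity assumption on the stationary distributions is not needed, one error term disappears, a factor $|\cA|$ becomes $|\cA|^{1/2}$, and all constants are explicit. Every lemma we use is proved here.

\head{More Related Work.} The individual tools are known. The ramp, combined with symmetrization and contraction \citep{lt}, comes from the small-ball method \citep{km,mendelson}. The descent argument follows the analysis of linear TD \citep{tvr,brs}, and treating SGD as a case of TD is an idea of \citet{liu}. Running exponential weights \citep{cbl} at every state and applying the performance difference lemma \citep{kl} goes back to \citet{ekm}. See also \citet{aklm} and, for a recent use of Hoeffding's lemma in this role, \citet{lzj}.

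The closest work on (i) and (ii) is that of \citet{cayci21,cayci22}, who build on \citet{jt}. They too follow the true semigradient and count neurons near their kink uniformly over the inputs. However, they need each neuron to stay within $\cO(m^{-1/2})$ of its initial value, where $m$ is the width. They enforce this with a different projection, or with stopping times and martingale concentration. \citet{tian} allow the Euclidean projection used here but require a smooth activation. On (iii), \citet{ayr} treat general mirror maps by a three-point lemma, under an additional distribution mismatch condition, and import their guarantee for the network. These works reach conclusions that we do not, but none yields the theorem of \citet{liu} under its own hypotheses. What we add is the pairing of a crude uniform bound on the Euclidean ball with a descent step that pays only for its square.

\section{Background}
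We use the setting of \citet{liu} and most of their notation.

\head{Markov Decision Process.} The process has a compact state space $\cS$, a finite action space $\cA$, a transition kernel $\cP$, a reward $r$, and a discount factor $\gamma\in(0,1)$. The value functions of a policy $\pi$ are normalized by $1-\gamma$, so they are the bounded solutions of
\begin{equation}\label{eq:bellman}
Q^\pi(s,a)=(1-\gamma)\,r(s,a)+\gamma\,\EE_{s'\sim\cP(\cdot\,|\,s,a)}[V^\pi(s')],\qquad V^\pi(s)=\la Q^\pi(s,\cdot),\pi(\cdot\,|\,s)\ra.
\end{equation}
Here $\la\cdot,\cdot\ra$ and $\|\cdot\|_\infty$ act on the action variable, and we often suppress the state. We write $\nu_\pi$ for the stationary state distribution of $\pi$ and put $\sigma_\pi=\nu_\pi\pi$. For the optimal policy $\pi^*$ these are $\nu^*$ and $\sigma^*$. The norm and inner product of $L^2(\rho)$ are $\|\cdot\|_\rho$ and $\la\cdot,\cdot\ra_\rho$.

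\head{PPO and TRPO.} Given the current policy $\pi_{\theta_k}$ and an estimate $Q_{\omega_k}$ of $Q^{\pi_{\theta_k}}$, the variant of PPO studied here aims to maximize, at each state,
\begin{equation}\label{eq:ppo}
\la Q_{\omega_k},\pi\ra-\beta_k\cdot\KL(\pi\,\|\,\pi_{\theta_k}).
\end{equation}
The corresponding variant of TRPO constrains the divergence, and \eqref{eq:ppo} is its Lagrangian form.

\section{Neural PPO}\label{sec:alg}
We now recall the algorithm. Let $\pi_0$ be the uniform policy, and abbreviate $\nu_k=\nu_{\pi_{\theta_k}}$, $\sigma_k=\nu_k\pi_{\theta_k}$, and $\tilde\sigma_k=\nu_k\pi_0$.

\head{Neural Network Parametrization.} As in \citet{liu}, each pair $x=(s,a)$ is a vector in $\RR^d$ with $\|x\|_2\le1$, and the actor and critic share one width $m$ and one initialization. The network is
\[
u_\alpha(x)=\frac1{\sqrt m}\sum_{i=1}^m b_i\max\{[\alpha]_i^\top x,0\},\qquad
\nabla u_\alpha(x)=\frac1{\sqrt m}\bigl(b_i\ind\{[\alpha]_i^\top x>0\}\,x\bigr)_{i=1}^m,
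\]
so $\|\nabla u_\alpha(x)\|_2\le1$. The initialization consists of independent $b_i\sim{\rm Unif}(\{-1,1\})$ and $[\alpha(0)]_i\sim N(0,I_d/d)$. Only $\alpha$ is trained, within a ball $\cB(R)=\{\alpha:\|\alpha-\alpha(0)\|_2\le R\}$. Both networks are trained from $\alpha(0)$ by $T$ steps of the form
\begin{equation}\label{eq:meta}
\begin{aligned}
\alpha(t+1)&=\Pi_{\cB(R)}\bigl(\alpha(t)-\eta\,\delta_t\,\nabla u_{\alpha(t)}(x_t)\bigr),\\
\delta_t&=u_{\alpha(t)}(x_t)-v(x_t)-\mu\,u_{\alpha(t)}(x_t').
\end{aligned}
\end{equation}
Here $\Pi$ is the Euclidean projection, $\eta=T^{-1/2}$, and the pairs $(x_t,x_t')$ are i.i.d. The output is $\overline\alpha=T^{-1}\sum_{t=0}^{T-1}\alpha(t)\in\cB(R)$.

\head{Policy Improvement.} The policy is $\pi_{\theta_k}\propto\exp\{\tau_k^{-1}f_{\theta_k}\}$, where $f_\theta=u_\theta$. The maximizer of \eqref{eq:ppo} is proportional to $\exp\{\tau_{k+1}^{-1}v_k\}$, where
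\[
v_k=\tau_{k+1}\cdot(\beta_k^{-1}Q_{\omega_k}+\tau_k^{-1}f_{\theta_k}).
\]
SGD fits this target: $\theta_{k+1}$ is the output of \eqref{eq:meta} with $R=R_f$, $v=v_k$, $\mu=0$, and $x_t=x_t'\sim\tilde\sigma_k$.

\head{Policy Evaluation.} The critic is $Q_\omega=u_\omega$. TD returns as $\omega_k$ the output of \eqref{eq:meta} with $R=R_Q$, $v=(1-\gamma)r$, and $\mu=\gamma$. Here $x_t\sim\sigma_k$, and $x_t'$ is the next state-action pair under $\cP$ and $\pi_{\theta_k}$. By stationarity, $x_t'\sim\sigma_k$ as well.

\head{Neural PPO.} Algorithm \ref{alg:ppo} alternates the two steps. Its schedule makes the target a convex combination,
\begin{equation}\label{eq:convex}
v_k=(Q_{\omega_k}+k\,f_{\theta_k})/(k+1).
\end{equation}

\begin{algorithm}[ht]
\caption{Neural PPO \citep{liu}}\label{alg:ppo}
\begin{algorithmic}[1]
\REQUIRE $\beta>0$, width $m$, iteration counts $K$ and $T$, radii $R_f\ge R_Q$
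\STATE Draw the initialization, and put $\tau_0=1$, $f_{\theta_0}=0$, $\pi_{\theta_0}=\pi_0$
\FOR{$k=0,\dots,K-1$}
\STATE Put $\beta_k=\beta\sqrt K$ and $\tau_{k+1}=\beta\sqrt K/(k+1)$
\STATE Draw new samples, then compute $\omega_k$ by TD and $\theta_{k+1}$ by SGD
\STATE Put $\pi_{\theta_{k+1}}\propto\exp\{\tau_{k+1}^{-1}f_{\theta_{k+1}}\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis of \citet{liu} treats the SGD samples as independent of the TD samples, and so does our main proof. Their pseudocode, however, uses the same states for both, which makes $v_k$ depend on the samples used to fit it. Their proof does not address this dependence. Appendix \ref{app:shared} is a supplement showing that it costs only a constant factor, so the theorem holds either way.

\section{Main Results}
We first bound the errors of the two networks, then transfer them to the distribution $\nu^*$, and finally state the convergence theorem.

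\begin{assumption}[Bounded Reward]\label{as:reward}
We have $|r|\le R_{\max}$, and hence $|Q^\pi|\le R_{\max}$ for every $\pi$.
\end{assumption}

\subsection{Errors of Policy Improvement and Policy Evaluation}\label{sec:errors}
\begin{definition}
The linearized network is $u^0_\alpha(x)=\nabla u_{\alpha(0)}(x)^\top\alpha$. We put $\cF_{R,m}=\{u^0_\alpha:\alpha\in\cB(R)\}$.
\end{definition}

Let $z=\alpha-\alpha(0)$. Each neuron is piecewise linear along a segment, and $u^0_{\alpha(0)}=u_{\alpha(0)}$. Hence, at every input,
\begin{equation}\label{eq:ftc}
u_\alpha-u_{\alpha(0)}=\int_0^1\nabla u_{\alpha(0)+\lambda z}^\top z\,{\rm d}\lambda,\qquad u^0_\alpha-u_{\alpha(0)}=\nabla u_{\alpha(0)}^\top z.
\end{equation}
In particular,
\begin{equation}\label{eq:lip}
|u_\alpha-u_{\alpha(0)}|\le R\quad\text{and}\quad|u^0_\alpha-u_{\alpha(0)}|\le R\qquad\text{for all }\alpha\in\cB(R).
\end{equation}

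\begin{assumption}[Action-Value Function Class]\label{as:class}
On an event $\cE$ determined by the initialization, $Q^\pi\in\cF_{R_Q,m}$ for every $\pi$.
\end{assumption}

The assumption of \citet{liu} is the case $\ind_\cE=1$. We allow any event because the class $\cF_{R_Q,m}$ is random and an unlucky initialization can miss $Q^\pi$. Their third assumption, on the regularity of $\sigma_\pi$, is not used.

Define the errors made in iteration $k$, and a measure of the effect of finite width, by
\[
\epsilon_{k+1}=\|f_{\theta_{k+1}}-v_k\|_{\tilde\sigma_k},\qquad
\epsilon_k'=\|Q_{\omega_k}-Q^{\pi_{\theta_k}}\|_{\sigma_k},\qquad
\Lambda_R=R\,(R+2)^{1/4}(d/m)^{1/8}.
\]
In the next two theorems, $\EE$ averages over the initialization and all samples, and $T\ge1$ is arbitrary.

\begin{theorem}[Policy Improvement Error]\label{thm:actor}
For every $k$,
\[
\EE[\epsilon_{k+1}^2]^{1/2}\le3R_fT^{-1/4}+15\Lambda_{R_f}.
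\]
\end{theorem}

\begin{theorem}[Policy Evaluation Error]\label{thm:critic}
Under Assumptions \ref{as:reward} and \ref{as:class}, for every $k$,
\[
\EE[\ind_\cE\cdot(\epsilon_k')^2]^{1/2}\le\frac{5R_Q+2R_{\max}}{\sqrt{1-\gamma}}\,T^{-1/4}+\frac{15\Lambda_{R_Q}}{1-\gamma}.
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:nn}.

\subsection{Error Propagation}
The original theorem involves three density ratios, which we take to be well defined and finite:
\[
\varphi_k^*=\Bigl\|\frac{{\rm d}\nu^*}{{\rm d}\nu_k}\Bigr\|_{\nu_k},\qquad
\phi_k^*=\Bigl\|\frac{{\rm d}\sigma^*}{{\rm d}\tilde\sigma_k}-\frac{{\rm d}(\nu^*\pi_{\theta_k})}{{\rm d}\tilde\sigma_k}\Bigr\|_{\tilde\sigma_k},\qquad
\psi_k^*=\Bigl\|\frac{{\rm d}\sigma^*}{{\rm d}\sigma_k}-\frac{{\rm d}\nu^*}{{\rm d}\nu_k}\Bigr\|_{\sigma_k}.
\]
Our proof needs only the first and the last. We also put
\[
\xi_k=\tau_{k+1}^{-1}(f_{\theta_{k+1}}-v_k),\qquad M=2\EE_{\nu^*}\Bigl[\max_{a\in\cA}u_{\alpha(0)}(s,a)^2\Bigr]+2R_f^2.
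\]
The following changes of measure are essentially those of \citet{liu}.

\begin{lemma}[Error Propagation]\label{lem:prop}
We have $\EE_{\nu^*}[\|Q_{\omega_k}\|_\infty^2]\le M$ and
\[
\EE_{\nu^*}[\|\xi_k\|_\infty]\le|\cA|^{1/2}\tau_{k+1}^{-1}\epsilon_{k+1}\varphi_k^*,\qquad
\EE_{\nu^*}[\la Q^{\pi_{\theta_k}}-Q_{\omega_k},\pi^*-\pi_{\theta_k}\ra]\le\epsilon_k'\psi_k^*.
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:lip} and $R_Q\le R_f$. The second follows from the Cauchy--Schwarz inequality in $L^2(\nu_k)$ and $\|\xi_k\|_\infty^2\le|\cA|\cdot\la\xi_k^2,\pi_0\ra$. The third is the Cauchy--Schwarz inequality in $L^2(\sigma_k)$, because its left side equals $\la Q^{\pi_{\theta_k}}-Q_{\omega_k},\,{\rm d}\sigma^*/{\rm d}\sigma_k-{\rm d}\nu^*/{\rm d}\nu_k\ra_{\sigma_k}$.
\end{proof}

\subsection{Global Convergence of Neural PPO}
The objective is $\cL(\pi)=\EE_{\nu^*}[V^\pi(s)]$. The following is the main theorem of \citet{liu}, without its regularity assumption.

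\begin{theorem}[Global Rate of Convergence of Neural PPO]\label{thm:main}
Under Assumptions \ref{as:reward} and \ref{as:class}, every run of Algorithm \ref{alg:ppo} satisfies
\begin{equation}\label{eq:main}
\min_{0\le k\le K}\bigl\{\cL(\pi^*)-\cL(\pi_{\theta_k})\bigr\}\le\frac{\beta^2\log|\cA|+M+\beta^2\sum_{k=0}^{K-1}(\varepsilon_k+\varepsilon_k')}{(1-\gamma)\beta\sqrt K},
\end{equation}
where $\varepsilon_k=\tau_{k+1}^{-1}\epsilon_{k+1}\phi_k^*+\beta_k^{-1}\epsilon_k'\psi_k^*$ and $\varepsilon_k'=2|\cA|\tau_{k+1}^{-1}\epsilon_{k+1}\varphi_k^*$. More precisely,
\begin{equation}\label{eq:sharp}
\frac1K\sum_{k=0}^{K-1}\bigl(\cL(\pi^*)-\cL(\pi_{\theta_k})\bigr)\le\frac{\beta^2\log|\cA|+M/2+\beta^2\sum_{k=0}^{K-1}\tilde\varepsilon_k}{(1-\gamma)\beta\sqrt K},
\end{equation}
where $\tilde\varepsilon_k=\beta_k^{-1}\epsilon_k'\psi_k^*+2|\cA|^{1/2}\tau_{k+1}^{-1}\epsilon_{k+1}\varphi_k^*\le\varepsilon_k+\varepsilon_k'$. For $R_Q\ge1$, the errors obey
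\begin{equation}\label{eq:rates}
\begin{aligned}
\EE[\epsilon_{k+1}^2]^{1/2}&=\cO(R_fT^{-1/4}+R_f^{5/4}m^{-1/8}),\\
\EE[\ind_\cE\cdot(\epsilon_k')^2]^{1/2}&=\cO(R_QT^{-1/4}+R_Q^{5/4}m^{-1/8}).
\end{aligned}
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:proof}. The original rates are those of \eqref{eq:rates} plus a term $R^{3/2}m^{-1/4}$. Three remarks complete the comparison with the original statement.

First, \citet{liu} include the randomness of the algorithm in their expectations without displaying it. To obtain that form, multiply \eqref{eq:sharp} by $\ind_\cE$, take expectations, and apply the Cauchy--Schwarz inequality to $\ind_\cE\epsilon_k'\cdot\psi_k^*$ and $\epsilon_{k+1}\cdot\varphi_k^*$. Each error is then replaced by its bound in \eqref{eq:rates}, and each density ratio by its root mean square.

Second, our constants depend on $\gamma$, $R_{\max}$, and $d^{1/8}$. Theirs depend on $\gamma$, $R_{\max}$, and the constant $c$ of their regularity assumption, which states that $\sigma_\pi(|z^\top x|\le\zeta)\le c\zeta$ for all unit vectors $z$ and all $\zeta>0$. Nothing is lost, because that assumption forces $d\le8c^2$. Indeed, some coordinate of $x$ has second moment at most $1/d$, so its absolute value is at most $\sqrt{2/d}$ with probability at least $1/2$.

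Third, they write $Q_{\omega_0}$ in the definition of $M$ for the network at the center of the ball, which is our $u_{\alpha(0)}$. They also absorb constants into $\cO(R^2)$, which presupposes radii bounded below, as in our condition $R_Q\ge1$. Theorems \ref{thm:actor} and \ref{thm:critic} hold for all radii.

\section{Proof of the Main Theorem}\label{sec:proof}
We need one identity and one inequality. The identity is due to \citet{kl}.

\begin{lemma}[Performance Difference]\label{lem:pd}
For every policy $\pi$,
\[
(1-\gamma)\bigl(\cL(\pi^*)-\cL(\pi)\bigr)=\EE_{\nu^*}[\la Q^\pi,\pi^*-\pi\ra].
\]
\end{lemma}
\begin{proof}
Write $V^{\pi^*}-V^\pi=\la Q^{\pi^*}-Q^\pi,\pi^*\ra+\la Q^\pi,\pi^*-\pi\ra$ and integrate against $\nu^*$. By \eqref{eq:bellman} and stationarity, the first term on the right integrates to $\gamma(\cL(\pi^*)-\cL(\pi))$.
\end{proof}

\begin{lemma}[One-Step Descent]\label{lem:step}
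Let $p$ and $p^*$ be distributions on $\cA$ with $p>0$. Let $q,\xi\in\RR^\cA$, and let $p'\propto p\,e^{q+\xi}$. Then
\[
\la q,p^*-p\ra\le\KL(p^*\,\|\,p)-\KL(p^*\,\|\,p')+\|q\|_\infty^2/2+2\|\xi\|_\infty.
\]
\end{lemma}
\begin{proof}
By the definition of $p'$,
\[
\KL(p^*\,\|\,p)-\KL(p^*\,\|\,p')=\la q+\xi,p^*\ra-\log\la e^{q+\xi},p\ra\ge\la q,p^*\ra-\log\la e^q,p\ra-2\|\xi\|_\infty.
\]
It remains to use Hoeffding's bound $\log\la e^q,p\ra\le\la q,p\ra+\|q\|_\infty^2/2$. This is Taylor's formula for $\lambda\mapsto\log\la e^{\lambda q},p\ra$, whose second derivative is a variance of $q$ and so is at most $\|q\|_\infty^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The definitions of $v_k$ and $\xi_k$ give $\pi_{\theta_{k+1}}\propto\pi_{\theta_k}\exp\{\beta_k^{-1}Q_{\omega_k}+\xi_k\}$. Put $\KL_k=\EE_{\nu^*}[\KL(\pi^*\,\|\,\pi_{\theta_k})]$. By Lemmas \ref{lem:pd} and \ref{lem:prop}, and Lemma \ref{lem:step} at each state,
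\begin{align*}
(1-\gamma)\beta_k^{-1}\bigl(\cL(\pi^*)-\cL(\pi_{\theta_k})\bigr)
&\le\EE_{\nu^*}[\la\beta_k^{-1}Q_{\omega_k},\pi^*-\pi_{\theta_k}\ra]+\beta_k^{-1}\epsilon_k'\psi_k^*\\
&\le\KL_k-\KL_{k+1}+\beta_k^{-2}M/2+\tilde\varepsilon_k.
\end{align*}
Sum over $k<K$, using $\KL_0\le\log|\cA|$, $\KL_K\ge0$, and $\beta_k=\beta\sqrt K$. This gives \eqref{eq:sharp}, and hence \eqref{eq:main}. The rates \eqref{eq:rates} follow from Theorems \ref{thm:actor} and \ref{thm:critic}.
\end{proof}

\appendix

\section{Proofs for Section \ref{sec:errors}}\label{app:nn}

\subsection{Local Linearization}
Write $w_i=[\alpha(0)]_i$, so that $\EE[\|w_i\|_2^2]=1$. We use the textbook consequence of symmetrization and contraction that, for every bounded $L$-Lipschitz function $h:\RR\to\RR$,
\begin{equation}\label{eq:rad}
\EE\Bigl[\sup_{\|y\|_2=1}\frac1m\sum_{i=1}^mh(w_i^\top y)\Bigr]\le\sup_{\|y\|_2=1}\EE[h(w_1^\top y)]+\frac{2L}{\sqrt m}.
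\end{equation}
Appendix \ref{app:rad} recalls its proof.

\begin{lemma}[Uniform Linearization]\label{lem:lin}
For each $R>0$ there is a function $\Delta_R$ of the initialization with $\EE[\Delta_R^2]\le2\Lambda_R^2$ such that, for all $\alpha\in\cB(R)$ and $\|x\|_2\le1$,
\[
\|\nabla u_\alpha(x)-\nabla u_{\alpha(0)}(x)\|_2\le\Delta_R/R,\qquad|u_\alpha(x)-u^0_\alpha(x)|\le\Delta_R.
\]
\end{lemma}
\begin{proof}
The second inequality follows from the first by \eqref{eq:ftc}. For the first, we may assume $\|x\|_2=1$ by homogeneity. Fix $\zeta>0$ and let $h(z)=\max\{1-|z|/\zeta,0\}$. If neuron $i$ is active at $x$ under exactly one of $\alpha$ and $\alpha(0)$, then $|w_i^\top x|\le\|[\alpha]_i-w_i\|_2$, and therefore
\[
1\le h(w_i^\top x)+\|[\alpha]_i-w_i\|_2/\zeta.
\]
The squared distance between the two gradients is the fraction of such neurons. Since $\sum_i\|[\alpha]_i-w_i\|_2\le R\sqrt m$, this fraction is at most
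\[
(\Delta_R/R)^2:=\sup_{\|y\|_2=1}\frac1m\sum_{i=1}^mh(w_i^\top y)+\frac R{\zeta\sqrt m}.
\]
The function $h$ is $1/\zeta$-Lipschitz with integral $\zeta$, and $w_1^\top y\sim N(0,1/d)$ has density at most $\sqrt d$. So \eqref{eq:rad} gives $\EE[(\Delta_R/R)^2]\le\zeta\sqrt d+(R+2)/(\zeta\sqrt m)$. Now take $\zeta=(R+2)^{1/2}(dm)^{-1/4}$.
\end{proof}

\subsection{Global Convergence}\label{app:meta}
In the next lemma the initialization and $v$ are fixed, and only the samples are random.

\begin{lemma}[Convergence of SGD and TD]\label{lem:meta}
Run \eqref{eq:meta} with $\mu\in[0,1)$, where $x_t$ and $x_t'$ both have law $\rho$. Let $[Pe](x)=\EE[e(x_t')\,|\,x_t=x]$. Suppose that $|\delta_t|\le G$ for all $t$, and that a function $u^*$ and a point $\alpha^*\in\cB(R)$ satisfy
\[
u^*=v+\mu Pu^*,\qquad|u^*-u^0_{\alpha^*}|\le\Delta_R.
\]
Then
\[
\EE\bigl[\|u_{\overline\alpha}-u^*\|_\rho^2\bigr]^{1/2}\le\frac{R+G}{\sqrt{1-\mu}}\,T^{-1/4}+\frac{10\Delta_R}{1-\mu}.
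\]
\end{lemma}
\begin{proof}
Put $\Delta=\Delta_R$, $z_t=\alpha(t)-\alpha^*$, $e_t=u_{\alpha(t)}-u^*$, and $D_t=\nabla u_{\alpha(t)}^\top z_t$. By Lemma \ref{lem:lin} and $\|z_t\|_2\le2R$, both $e_t$ and $D_t$ are within $2\Delta$ of $u^0_{\alpha(t)}-u^0_{\alpha^*}=\nabla u_{\alpha(0)}^\top z_t$. Hence $|D_t-e_t|\le4\Delta$. As the projection is nonexpansive,
\begin{equation}\label{eq:descent}
\|z_{t+1}\|_2^2\le\|z_t\|_2^2-2\eta\,\delta_tD_t(x_t)+\eta^2G^2.
\end{equation}
Given $\alpha(t)$ and $x_t$, the mean of $\delta_t$ is $[e_t-\mu Pe_t](x_t)$. Also $\|Pe_t\|_\rho\le\|e_t\|_\rho$ by Jensen's inequality, since $x_t'\sim\rho$. Therefore
\begin{align*}
2\,\EE[\delta_tD_t(x_t)\,|\,\alpha(t)]=2\la e_t-\mu Pe_t,D_t\ra_\rho
&\ge2(1-\mu)\|e_t\|_\rho^2-16\Delta\|e_t\|_\rho\\
&\ge(1-\mu)\|e_t\|_\rho^2-64\Delta^2/(1-\mu).
\end{align*}
Take expectations in \eqref{eq:descent} and sum over $t<T$. Since $\|z_0\|_2\le R$ and $\eta=T^{-1/2}$,
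\[
\frac1T\sum_{t=0}^{T-1}\EE[\|e_t\|_\rho^2]\le\frac{R^2+G^2}{(1-\mu)\sqrt T}+\frac{64\Delta^2}{(1-\mu)^2}.
\]
Finally, $u^0_\alpha$ is linear in $\alpha$, so Lemma \ref{lem:lin} shows that $u_{\overline\alpha}-u^*$ is within $2\Delta$ of $T^{-1}\sum_te_t$. The claim follows from the triangle inequality and the convexity of $\|\cdot\|_\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:actor} and \ref{thm:critic}]
We condition on everything computed before the solver starts and apply Lemma \ref{lem:meta}.

For SGD, take $u^*=v_k$ and $\alpha^*=(\omega_k+k\theta_k)/(k+1)$, where the term $k\theta_k$ is absent if $k=0$. This point lies in $\cB(R_f)$ because $R_Q\le R_f$. By \eqref{eq:convex} and Lemma \ref{lem:lin}, $|v_k-u^0_{\alpha^*}|\le\Delta_{R_f}$. By \eqref{eq:convex} and \eqref{eq:lip}, both $v_k$ and $u_{\alpha(t)}$ are within $R_f$ of $u_{\alpha(0)}$, so we may take $G=2R_f$.

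For TD, on $\cE$, take $u^*=Q^{\pi_{\theta_k}}$. It solves $u^*=v+\gamma Pu^*$ by \eqref{eq:bellman}, and it equals $u^0_{\alpha^*}$ for some $\alpha^*\in\cB(R_Q)$ by Assumption \ref{as:class}. By \eqref{eq:lip}, $|u_{\alpha(t)}|\le|u^*|+2R_Q\le R_{\max}+2R_Q$. Thus $|\delta_t|\le(1+\gamma)(R_{\max}+2R_Q)+(1-\gamma)R_{\max}$, and we may take $G=2R_{\max}+4R_Q$.

In both cases we remove the conditioning by Minkowski's inequality, using $10\,\EE[\Delta_R^2]^{1/2}\le15\Lambda_R$.
\end{proof}

\section{Proof of Inequality \eqref{eq:rad}}\label{app:rad}
This is the standard argument \citep[Chapter 26]{ssbd}. Let $\chi_1,\dots,\chi_m$ be independent uniform signs. Replace each mean below by an independent copy, using Jensen's inequality, and note that the resulting differences are symmetric. This gives
\[
\EE\sup_y\sum_i\bigl(h(w_i^\top y)-\EE[h(w_i^\top y)]\bigr)\le2\,\EE\sup_y\sum_i\chi_ih(w_i^\top y).
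\]
For any bounded function $F$, vector $w$, and uniform sign $\chi$,
\begin{align*}
\EE_\chi\sup_y\{F(y)+\chi h(w^\top y)\}
&\le\tfrac12\sup_{y,y'}\{F(y)+F(y')+L|w^\top(y-y')|\}\\
&=\EE_\chi\sup_y\{F(y)+L\chi w^\top y\},
\end{align*}
because symmetry in $y$ and $y'$ lets us drop the absolute value. Applying this for each $i$ in turn bounds the first display by $2L\,\EE\|\sum_i\chi_iw_i\|_2\le2L\sqrt m$. \qed

\section{Supplement: Sharing States between TD and SGD}\label{app:shared}
The proof is now complete in the sampling model that \citet{liu} analyze. This supplement treats the dependence noted at the end of Section \ref{sec:alg}. Only Theorem \ref{thm:actor} is affected, because TD runs first and \eqref{eq:sharp} holds for every run.

\begin{lemma}
If SGD reuses the states sampled for TD, with new uniform actions, then Theorem \ref{thm:actor} holds with its right side multiplied by $6$. Hence Theorem \ref{thm:main} is unchanged.
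\end{lemma}
\begin{proof}
Condition on everything before iteration $k$, and use the notation of Appendix \ref{app:meta} for SGD, with $R=R_f$. The vectors $\Phi_t=\nabla u_{\alpha(0)}(x_t)$ are i.i.d.\ with norm at most $1$. Let $\Sigma=\EE[\Phi_t\Phi_t^\top]$ and $\overline z=T^{-1}\sum_tz_t$, so that $\epsilon_{k+1}\le\|\Sigma^{1/2}\overline z\|_2+2\Delta$.

Although $\alpha^*$ now depends on the samples, \eqref{eq:descent} and the pointwise bounds before it still hold. Since $\delta_t=e_t(x_t)$, we have $2\delta_tD_t(x_t)\ge\delta_t^2-16\Delta^2$. Summing \eqref{eq:descent} gives
\[
\frac1T\sum_t\delta_t^2\le5R^2T^{-1/2}+16\Delta^2.
\]
Let $n=\lceil\sqrt T\rceil\le2\sqrt T$. Split $\{0,\dots,T-1\}$ into at most $n$ intervals $I_j$ of lengths $B_j\le n$. Let $y_j$ be the mean of $z_t$ over $I_j$, and let $H_j=I+\sum_{t\in I_j}\Phi_t\Phi_t^\top$. We have $\|z_{t+1}-z_t\|_2\le\eta|\delta_t|$. Replacing $y_j$ by the first iterate of the interval can only increase the sum of squared distances, so
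\[
\sum_{t\in I_j}\|z_t-y_j\|_2^2\le\eta^2(B_j-1)^2\sum_{t\in I_j}\delta_t^2\le\sum_{t\in I_j}\delta_t^2.
\]
Together with $|\Phi_t^\top y_j|\le|\delta_t|+2\Delta+\|z_t-y_j\|_2$ and $\|y_j\|_2\le2R$, this yields
\[
\frac1T\sum_jy_j^\top H_jy_j\le\frac{4R^2n}T+\frac6T\sum_t\delta_t^2+12\Delta^2\le\Gamma:=38R^2T^{-1/2}+108\Delta^2.
\]
Let $W=T^{-1}\sum_jB_j^2\,\Sigma^{1/2}H_j^{-1}\Sigma^{1/2}$. Since $\overline z=T^{-1}\sum_jB_jy_j$, the Cauchy--Schwarz inequality gives $(q^\top\Sigma^{1/2}\overline z)^2\le\Gamma\,q^\top Wq$ for every vector $q$. Thus $\|\Sigma^{1/2}\overline z\|_2^2\le\Gamma\|W\|_{\rm op}$. The matrix $W$ does not involve the target, and we claim that $\EE\|W\|_{\rm op}\le6$.

Fix an interval, drop its index, and put $S=H-I$. Writing $B\Sigma=S+(B\Sigma-S)$ gives
\[
B^2\,\Sigma H^{-1}\Sigma\preceq2S+2(B\Sigma-S)^2.
\]
The right side has mean at most $4B\Sigma$. Multiplying on both sides by the pseudoinverse of $\Sigma^{1/2}$ and summing over the intervals shows that $\EE[W]\preceq4I$.

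For the fluctuation we use the exchangeability argument of \citet[Lemma 3]{mr}. Let $\Phi$ be a new independent copy of $\Phi_t$, and let $H_+=H+\Phi\Phi^\top$. Then $H^{-1}\Phi=(1+\Phi^\top H^{-1}\Phi)H_+^{-1}\Phi$, and the scalar factor is at most $2$. Hence
\[
\EE[H^{-1}\Sigma H^{-1}]\preceq4\,\EE[H_+^{-1}\Phi\Phi^\top H_+^{-1}]=\frac4{B+1}\EE[H_+^{-1}(H_+-I)H_+^{-1}]\preceq\frac I{B+1}.
\]
As ${\rm tr}\,\Sigma\le1$, it follows that $\EE\|\Sigma^{1/2}H^{-1}\Sigma^{1/2}\|_{\rm F}^2\le1/B$. The matrices $H_j$ are independent, so
\[
\EE\|W-\EE[W]\|_{\rm F}^2\le T^{-2}\sum_jB_j^3\le n^2/T\le4.
\]
This proves the claim. The conditional root mean square of $\epsilon_{k+1}$ is therefore at most $\sqrt{6\Gamma}+2\Delta\le16RT^{-1/4}+28\Delta$. Removing the conditioning with Lemma \ref{lem:lin} completes the proof.
\end{proof}

\end{document}
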